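# On Weak-to-Strong Generalization Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization (W2SG), a student trained on a weak teacher's labels outperforms that teacher. A leading explanation is that the student gains as much as it fails to fit the teacher. Existing proofs need a convex student class or a special data model, or else leave an uncontrolled residual. We prove that gain equals misfit for a deep ReLU network that minimizes cross-entropy plus a size penalty. The result holds for every data distribution and every teacher, provided label probabilities are bounded away from zero. If the target is a network of size $k$ and there are $n$ weak labels, the identity holds up to an arbitrarily small fraction of the student's risk plus $\tilde O(k/n)$, which is optimal up to logarithms. We then show that, up to constants, the student's risk is the part of the teacher's error that small networks can learn. We also determine exactly which pairs of training and evaluation $f$-divergences guarantee that the student is no worse than the teacher. Cross-entropy is the only training loss that works for every evaluation divergence. Finally, we obtain a guarantee for classification accuracy that allows hard labels.

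## 1 Introduction

A system that exceeds human ability will have to be trained on labels from less capable supervisors. Burns et al. (2023) proposed to study this situation by fine-tuning a strong pre-trained model on the predictions of a weak one. They found that the student often beats its teacher, and called this weak-to-strong generalization.

Charikar et al. (2024) gave a quantitative explanation. Suppose the student minimizes squared loss over a convex class that contains the target. Then its *gain* over the teacher is at least its *misfit*, meaning its loss on the teacher's labels. Mulgund and Pabbaraju (2025) extended this to Bregman divergences. Both arguments rely on convexity, which fails for neural networks.

Yao et al. (2025) asked whether a better loss alone can improve the student, and studied $f$-divergence losses. For a general student they proved that the absolute value of the gain is $O(\sqrt{\text{misfit}})$. This leaves the sign of the gain open, and they observe that stronger conclusions have required convexity or Gaussian data. This leaves the following question:

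*Does a nonconvex network trained on an arbitrary teacher's labels outperform that teacher, by how much, and under which losses?*

We answer it for ReLU networks of unrestricted depth and width that approximately minimize an $f$-divergence loss plus a size penalty.

1. **Gain equals misfit** (Theorem 4.1). The error in this identity is controlled by the size of the target, although the student may be far larger and the teacher is arbitrary.
2. **The student inherits the learnable part of the teacher's error** (Theorem 4.2). We give upper and lower bounds on the student's risk in terms of a quantity that does not depend on the trained model.
3. **The losses are not interchangeable** (Theorem 4.3). For each pair of training and evaluation divergences, either the student is asymptotically never worse than the teacher, or it is worse by a constant on a two-point problem. An explicit inequality decides which case holds.
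4. **Accuracy can be certified** (Theorem 4.4). The teacher's error rate and the student's own confidences bound the student's error rate.

## 2 Related Work

**Weak-to-strong generalization.** For classification, Mulgund and Pabbaraju (2025) train with reverse KL divergence. They handle nonconvex classes by replacing the student with a convex combination of many models, and they note that their theory gives no guarantee on accuracy.

Xu et al. (2026) drop convexity at the price of a residual, which measures the distance from the student to a "posterior mean" teacher. They show that it vanishes in a Gaussian ridge regression model and conjecture similar behavior for asymmetric divergences such as KL. We do not prove convergence to the posterior mean. We obtain misfit inequalities with a vanishing residual, in both directions of KL, by another route.

Other guarantees assume expansion of the data (Lang et al., 2024), random features (Medvedev et al., 2025; Wu et al., 2026; Oliveira and Paquette, 2026), or specific feature-learning models (Oh et al., 2025; Awano and Suzuki, 2026). Several of these analyze gradient descent, which we do not. For linear learners, the student is known to inherit a projection of the teacher's error (Xue et al., 2025; Li and Cai, 2026). Theorem 4.2 is a counterpart for deep networks.

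**Loss minimization in large networks.** Our starting idea comes from Błasiok et al. (2024): a network that no cheap modification can improve is multicalibrated, in the sense of Hébert-Johnson et al. (2018). Gopalan et al. (2022) showed that multicalibration gives guarantees for many losses at once. We also use comparison with an average of two models (Audibert, 2007; Eaton et al., 2026) and complexity regularization (Barron, 1991). Our contributions are a modification that turns training optimality into a statement about the unobserved target, and a bound on the student's size that yields the fast rate.

**$f$-Divergence.** Pythagorean relations for a single power divergence on suitably flat families are classical (Amari and Nagaoka, 2000). We allow different divergences for training and evaluation, and our model class is not flat.

## 3 Preliminaries

### 3.1 Classification via $f$-Divergence Losses

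There are $K\ge2$ classes. Let $\Delta$ be the open probability simplex and $\Delta_\kappa=\{q\in\Delta:\min_yq_y\ge\kappa\}$. For $q,p\in\Delta$, let $D_f(q\|p)=\sum_yp_yf(q_y/p_y)$. Define
$$\psi_f(u)=uf'(u)-f(u),\qquad \omega_f(u)=\psi_f(u)-(u-1).$$

**Definition 3.1 (Regular generator).** A function $f:(0,\infty)\to\mathbb R$ is *regular* if it is real-analytic, $f''>0$, $f(1)=f'(1)=0$, $f''(1)=1$, and $\sup_{u\ge2}\psi_f(2u)/\psi_f(u)<\infty$.

The conditions at $1$ are only a normalization. Since $\psi_f'(u)=uf''(u)$, the function $\psi_f$ is strictly increasing, with $\psi_f(1)=0$ and $\psi_f'(1)=1$. All the generators in Table 1 are regular. They include the six divergences used for training by Yao et al. (2025).

*Table 1: Regular generators. Divergences are named up to a constant factor.*

| Divergence $D_f(q\Vert p)$ | $f''(u)$ | $\psi_f(u)$ |
|---|---|---|
| Power divergence, $f_\alpha$, $\alpha\in\mathbb R$ | $u^{\alpha-2}$ | $\psi_\alpha(u)=\int_1^ut^{\alpha-1}dt$ |
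| $\mathrm{KL}(q\Vert p)$, $f_1$ | $1/u$ | $u-1$ |
| Reverse KL, $\mathrm{KL}(p\Vert q)$, $f_0$ | $1/u^2$ | $\ln u$ |
| Squared Hellinger, $f_{1/2}$ | $u^{-3/2}$ | $2(\sqrt u-1)$ |
| Pearson $\chi^2(q\Vert p)$, $f_2$ | $1$ | $(u^2-1)/2$ |
| Jensen–Shannon (JS) | $2/(u+u^2)$ | $2\ln\frac{1+u}2$ |
| Jeffreys | $(1+u)/(2u^2)$ | $(u-1+\ln u)/2$ |

### 3.2 Weak-to-Strong Generalization

Inputs $x$ follow an arbitrary distribution $\mathcal P$. The target $G^\star$ and the teacher $G^w$ are arbitrary measurable maps into $\Delta_\kappa$, for a fixed $\kappa>0$. Label noise is covered by including its randomness in $x$. The student sees a fixed pre-trained representation $h^s(x)\in\mathbb R^d$. Its training loss and its risk are
$$L_f(G)=\mathbb E\,D_f(G^w(x)\|G(x)),\qquad R_g(G)=\mathbb E\,D_g(G(x)\|G^\star(x)).$$
Thus $f=f_1$ is cross-entropy (CE) training, $f=f_0$ is reverse KL training, and $g=f_0$ is excess log loss. We write $\hat{\mathbb E}$ and $\hat L_f$ for averages over $n\ge3$ i.i.d. inputs labeled by the teacher.

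**Definition 3.2 (Student class).** Fix a finite weight set $\mathbb W\supseteq\{1,-1,\frac12\}$, such as the floating-point numbers. A *network* is an ordered list of nodes that begins with the $d$ inputs and the constant $1$. Each later node takes a weighted sum of earlier nodes and may then apply a ReLU. Weights lie in $\mathbb W$, and parallel edges are allowed. The last $K$ nodes are the logits $z$. The *size* is the number of edges plus the number of non-input nodes.

For an integer $B$, let $\mathrm{clip}(z)_y=\max\{z_y-\max_jz_j,-B\}$. The class $\mathcal F$ consists of all models $x\mapsto\mathrm{softmax}(\mathrm{clip}(z(h^s(x))))$. We write $|G|$ for the least size of a network that represents $G$.

We take $B\ge B_0(f,K,\kappa)$, the constant of Lemma A.3. For $\beta,\delta\in(0,1)$, set
$$\Lambda=\ln\frac{|\mathbb W|(d+n+2)}\beta,\qquad \lambda=\frac{\Lambda}{\delta^2n}.$$
The student is any $\hat G\in\mathcal F$ that satisfies
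$$\hat L_f(\hat G)+\lambda|\hat G|\le\inf_{G\in\mathcal F}\big\{\hat L_f(G)+\lambda|G|\big\}+\tau,\tag{1}$$
where $\tau\ge0$ is the optimization error. This rule does not use $g$, the size of the target, or any true label.

Throughout, $c$ and $C$ are positive constants that depend only on $f,g,K,\kappa,B$ and may change from line to line. The constant $\delta_0$ depends only on $f,K,\kappa,B$.

## 4 Theoretical Analysis

### 4.1 Gain Equals Misfit

Let $w,s,p\in\Delta$ stand for the outputs of the teacher, the student and the target. Put
$$u_y=\frac{w_y}{s_y},\qquad r_y=\frac{s_y}{p_y},\qquad v_y=g'(r_y),\qquad\bar v=\sum_ys_yv_y,$$
and
$$b_g(r,u)=\frac{g(ru)-g(r)}r-g'(r)(u-1)=\int_1^u(u-t)\,rg''(rt)\,dt\ \ge0.$$

**Definition 4.1 (Misfit).** The misfit of $G$ is $M_{f,g}(G)=\mathbb E\,m_{f,g}(G^w,G,G^\star)$, where
$$m_{f,g}(w,s,p)=\sum_ys_y\big[b_g(r_y,u_y)-(v_y-\bar v)\,\omega_f(u_y)\big].\tag{2}$$

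Every term in (2) vanishes to second order at $w=s$. If $f=g=f_1$ or $f=g=f_0$, the target drops out and $M_{f,g}$ is exactly the training loss $L_f$ (see Appendices B.2 and B.5).

**Theorem 4.1 (Proved in Appendix B.1).** *Let $f,g$ be regular and $\delta\le\delta_0$. Fix any $H\in\mathcal F$, and put $\zeta=\lambda(|H|+\ln^2n)+\tau$. With probability at least $1-\beta$, every $\hat G$ satisfying (1) obeys*
$$\big|R_g(G^w)-R_g(\hat G)-M_{f,g}(\hat G)\big|\le C\Big(\delta R_g(\hat G)+\frac\zeta\delta+R_g(H)+\sqrt{L_f(\hat G)R_g(H)}\Big).$$

**Proof sketch.** Move the student's logits in the direction $v$, the gradient of its true risk with respect to its output probabilities. Gain minus misfit is exactly the rate at which this move lowers the training loss. The learner cannot compute $v$. However, $v$ is a function of $\hat G$ and the target, so the modified student is a network with only $|H|+O(\ln^2n)$ more size. By (1), it cannot be much better. A second modification shows that a student close to the target must be small, which gives the fast rate.

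The last two terms in the bound measure approximation error. They vanish when $H=G^\star$.

**Corollary 4.1 (Proved in Appendix B.2).** *Train with CE and $\tau=0$, and let $G^\star\in\mathcal F$ have size $k$. For a regular $g$, write*
$$\mathrm{Mis}=\mathbb E\,\mathrm{KL}(G^w\|\hat G),\qquad \mathcal E_g=C\Big(\delta R_g(\hat G)+\frac{(k+\ln^2n)\Lambda}{\delta^3n}\Big).$$
*For $\delta\le\delta_0$, each of the following holds with probability at least $1-\beta$:*
$$\big|\,\mathbb E\,\mathrm{KL}(G^w\|G^\star)-\mathbb E\,\mathrm{KL}(\hat G\|G^\star)-\mathrm{Mis}\,\big|\le\mathcal E_{f_1},$$
$$c\,\mathrm{Mis}-\mathcal E_g\ \le\ R_g(G^w)-R_g(\hat G)\ \le\ C\,\mathrm{Mis}+\mathcal E_g.$$

For this student, the unsigned bound $O(\sqrt{\text{misfit}})$ of Yao et al. (2025) becomes a gain of order misfit, in every regular divergence. Comparing with the zero network in (1) gives $|\hat G|\le K+C/\lambda$. So, once $\mathcal E_g$ is small, W2SG occurs whenever no network of that size can approximately imitate the teacher from $h^s$. Some such condition is necessary, since a teacher that is itself a small network might be the target.

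For fixed $\delta$ the additive error is $\tilde O(k/n)$. Optimizing $\delta$ instead gives a purely additive error $\tilde O((k/n)^{1/4})$. This is the exponent that Charikar et al. (2024) obtain under convexity, with the size of the target in place of the complexity of the class.

The term $k/n$ cannot be improved beyond logarithms. For $k\le\min\{d,n\}$, let $h^s$ equal each of $k$ basis vectors with probability $1/(2n)$, and $0$ otherwise. Let $G^w=G^\star=\mathrm{softmax}(\sum_i\sigma_ih^s_i,0,\dots,0)$ with random signs $\sigma_i$. Each basis vector is unseen with probability at least $1/2$, so every learner has expected risk at least $ck/n$, while the teacher has risk zero.

### 4.2 What the Student Inherits

Theorem 4.1 involves the misfit of the trained model. We now describe the student's risk in terms of the problem alone.

**Definition 4.2 (Learnable error).**
$$A_f(\lambda)=\max\Big\{0,\ \sup_{G\in\mathcal F}\big[L_f(G^\star)-L_f(G)-\lambda|G|\big]\Big\}.$$

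This is the amount by which some network imitates the teacher better than the target does, after paying for its size.

**Theorem 4.2 (Proved in Appendix B.3).** *Let $f,g$ be regular, $\delta\le\delta_0$, $G^\star\in\mathcal F$, and $\zeta=\lambda(|G^\star|+\ln^2n)+\tau$. With probability at least $1-\beta$,*
$$c\,A_f(3\lambda)-C\zeta\ \le\ R_g(\hat G)\ \le\ C\,A_f(c\lambda)+C\zeta.$$

The teacher's own risk does not appear. Fix $\delta$ and take $\tau=0$. Up to a constant change in the penalty, the student reaches the clean-label rate $\tilde O(|G^\star|/n)$ if and only if the learnable error is of that order. This makes precise the suggestion of Burns et al. (2023) that W2SG depends on how easy the teacher's errors are to imitate.

Noise tolerance is a special case. Suppose $\mathbb E[\psi_f(G^w_y/G^\star_y)\mid h^s]$ does not depend on $y$. Then $G^\star$ minimizes $L_f$ over $\mathcal F$, because $D_f(w\|\cdot)$ is convex, and so $A_f=0$. For CE this means unbiased noise in the probabilities. For reverse KL it means unbiased noise in the logits. The theorem also covers deterministic errors, provided small networks cannot exploit them.

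### 4.3 Inequivalence of $f$-Divergence Losses

Call the pair $(f,g)$ *safe* if $m_{f,g}(w,s,p)\ge0$ for all $w,s,p\in\Delta$.

**Theorem 4.3 (Proved in Appendix B.4).** *Let $f,g$ be regular.*

*(a) Suppose $(f,g)$ is safe, $G^\star\in\mathcal F$ and $\delta\le\delta_0$. With $\zeta$ as in Theorem 4.2 and probability at least $1-\beta$,*
$$R_g(\hat G)\le R_g(G^w)+C(\delta+\zeta/\delta).$$
*For $\delta=n^{-1/4}$ and $\tau=0$, the last term tends to zero uniformly over distributions, teachers, and targets of bounded size.*

*(b) Suppose $(f,g)$ is not safe. Then there are $\kappa,c>0$ and a problem on two inputs such that the following holds for every $B\ge B_0$. The target lies in $\mathcal F$, and if $\lambda,\tau\to0$ as $n\to\infty$, then $R_g(\hat G)\ge R_g(G^w)+c$ with probability tending to one.*

**Proof sketch.** Part (a) follows from Theorem 4.1. For (b), let the teacher output $s$, except on an event of probability $\varepsilon$ that the student cannot see, where it outputs $w$. The derivative of the gain at $\varepsilon=0$ is $m_{f,g}(w,s,p)$.

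**Corollary 4.2 (Proved in Appendix B.5).** *Let $f$ be regular.*

1. *CE training is safe for every regular $g$.*
2. *The pair $(f,f_\mu)$ is safe if and only if $\psi_f(u)$ lies between $\psi_1(u)$ and $\psi_\mu(u)$ for every $u>0$. In particular, $(f_\alpha,f_\mu)$ is safe if and only if $\alpha$ lies between $1$ and $\mu$, endpoints included.*
3. *If $g$ is $f_1$ or JS, then CE is the only safe loss. The same holds for Jeffreys when $K\ge3$.*

*Table 2: Safe losses among CE, reverse KL, Hellinger, JS, Jeffreys and both directions of $\chi^2$, for $K\ge3$.*

| Evaluation | Safe training losses |
|---|---|
| Log loss, $\mathrm{KL}(G^\star\Vert G)$ | CE, reverse KL, Hellinger, JS, Jeffreys |
| Squared Hellinger | CE, Hellinger |
| $\mathrm{KL}(G\Vert G^\star)$, JS, Jeffreys | CE |
| $\chi^2(G\Vert G^\star)$ | CE, $\chi^2(G^w\Vert G)$ |

The theory of Yao et al. (2025) trains on $D_g(G\|G^w)$ and evaluates with $D_g(G\|G^\star)$. For $g=f_\mu$ this means $\alpha=1-\mu$, which is safe exactly when $0\le\mu\le\frac12$. Of their six divergences, only two are safe in this convention when $K\ge3$: the one whose objective is CE, and Hellinger.

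Safety is a worst-case property, so an unsafe loss may still do better with a particular teacher. There is also no conflict with their equivalence theorem, which changes the regularizer together with the loss.

### 4.4 Classification Accuracy

In this subsection we remove the clipping and the bound $\kappa$, so the teacher may give hard labels. Let $y^\star(x)$ be the true class, and let $e_y$ be the one-hot vector of class $y$. Define
$$\eta=\mathbb E[1-G^w_{y^\star}],\qquad U=\mathbb E\big[1-\max_y\hat G_y\big].$$
Here $\eta$ is the error rate of a label drawn from the teacher, and $U$ is the student's average uncertainty. Let $\hat y(x)$ be the student's most likely class. Let $\Gamma(x)$ be the gap between its two largest probabilities.

**Theorem 4.4 (Proved in Appendix B.6).** *Let $\hat G$ satisfy (1) for CE over unclipped networks. Fix a network $H$ of size $k$ with outputs in $[0,1]^K$, and put*
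$$\theta=2\,\mathbb E\|H(h^s(x))-e_{y^\star(x)}\|_\infty+C_0\Big(\delta\sqrt{\ln K}+\sqrt{\lambda(k+K\ln n)+\tau}\Big),$$
*where $C_0$ is an absolute constant. With probability at least $1-\beta$,*
$$\Big|\,\eta-U-\mathbb E\big[\max_y\hat G_y-\hat G_{y^\star}\big]\Big|\le\theta,$$
*and hence, for every $\gamma>0$,*
$$\Pr[\hat y\ne y^\star]\le\frac{\eta-U+\theta}\gamma+\mathbb E\Big(1-\frac\Gamma\gamma\Big)_+ .$$

The teacher's error therefore splits into the student's uncertainty and the student's confidence-weighted error. Both $U$ and the law of $\Gamma$ can be estimated without labels. For example, suppose a binary teacher errs 40% of the time and the student always has confidence $0.61$. Then the student's error is at most $(0.01+\theta)/0.22$, which is about 4.5% when $\theta$ is negligible.

## 5 Conclusion

The relation between gain and misfit does not need a convex student. It is enough that the student could add a copy of the target to itself at a small cost. The same property shows which of the teacher's errors survive training, and which losses protect the student against every teacher.

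## Limitations

Our results concern approximate minimizers of (1). We do not show that gradient descent finds them. Some assumption on optimization is unavoidable at this generality: the case $G^w=G^\star$ includes distribution-free learning of small circuits, which is hard under cryptographic assumptions (Kearns and Valiant, 1994).

Outside Theorem 4.4, probabilities are bounded away from zero and the constants depend on $K$, $\kappa$ and $B$. The bounds are informative when the target is close to a network that is small relative to $n$. We do not treat distribution shift or sequence-level generation, and we report no experiments.

# Appendix

## A Some Useful Definitions and Lemmas

### A.1 Definitions

With $u,v,\bar v$ as in Section 4.1, define
$$\Phi^g_t(s,p)=\mathrm{softmax}(\ln s+tv),\qquad Z(w,s,p)=\sum_ys_y(v_y-\bar v)\,\psi_f(u_y).$$
An *edit* is one of the maps $\Phi^g_t$ with $|t|\le1$, or the map $(s,p)\mapsto(s+p)/2$.

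Let $\mathcal K=\Delta_{e^{-B}/K}$. This compact convex set contains all outputs of models in $\mathcal F$. It also contains $\Delta_\kappa$, because $B_0\ge\ln(2K/\kappa)$. Norms are Euclidean unless marked otherwise.

### A.2 Lemmas

We use four published facts.

- **Bernstein's inequality** (Boucheron et al., 2013). If $|\xi|\le b$, then $|\hat{\mathbb E}\xi-\mathbb E\xi|\le\sqrt{2t\,\mathbb E\xi^2/n}+2bt/n$ with probability at least $1-2e^{-t}$.
- **Hoeffding's lemma** (Boucheron et al., 2013). If $\xi\in[0,1]$, then $\ln\mathbb Ee^{t\xi}\le t\,\mathbb E\xi+t^2/8$.
- **Polynomial approximation** (Trefethen, 2013, Theorem 8.2). A function analytic near a compact interval is uniformly within $O(e^{-cm})$ of a polynomial of degree $m$ on that interval, for some $c>0$.
- **Squaring** (Yarotsky, 2017, proof of Proposition 2). Let $T(x)=2x-4\,\mathrm{ReLU}(x-\frac12)$. On $[0,1]$, the function $x-\sum_{j=1}^m4^{-j}T^{\circ j}(x)$ is within $4^{-m-1}$ of $x^2$.

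**Lemma A.1 (Gain identity).** *For all $w,s,p\in\Delta$,*
$$D_g(w\|p)-D_g(s\|p)-m_{f,g}(w,s,p)=Z(w,s,p)=-\frac d{dt}D_f\big(w\|\Phi_t^g(s,p)\big)\Big|_{t=0}.$$

*Proof.* We have $p_y=s_y/r_y$ and $w_y/p_y=r_yu_y$. Therefore
$$D_g(w\|p)-D_g(s\|p)=\sum_ys_y\big[b_g(r_y,u_y)+v_y(u_y-1)\big].$$
Since $\sum_ys_y(u_y-1)=0$, we may replace $v_y$ by $v_y-\bar v$. Subtracting (2) gives the first equality. For the second, $\partial D_f(w\|s)/\partial s_y=-\psi_f(u_y)$, and the derivative of $(\Phi_t^g)_y$ at $t=0$ is $s_y(v_y-\bar v)$. ∎

**Lemma A.2 (Local estimates).** *For $w,s,p,p'\in\mathcal K$ and $|t|\le1$:*

1. *$c\|s-p\|^2\le D_g(s\|p)\le C\|s-p\|^2$, and likewise for $f$.*
2. *$|D_f(w\|s)-D_f(w\|p)|\le C\|s-p\|$.*
3. *$D_f(w\|\frac{s+p}2)\le\frac12D_f(w\|s)+\frac12D_f(w\|p)-c_0\|s-p\|^2$ for some $c_0>0$.*
4. *$|D_f(w\|\Phi_t^g(s,p))-D_f(w\|s)+tZ(w,s,p)|\le Ct^2\|s-p\|^2$.*
5. *$|Z(w,s,p)-Z(w,s,p')|\le C\|w-s\|\,\|p-p'\|$, and $|Z(w,s,p)|\le C\|s-p\|$.*

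*Proof.* The Hessians in $s$ of $D_g(s\|p)$ and $D_f(w\|s)$ are diagonal, with entries $g''(r_y)/p_y$ and $u_y^2f''(u_y)/s_y$. On $\mathcal K$ these lie between two positive constants, and the gradients are bounded. Together with $g(1)=g'(1)=0$, this gives parts 1–3.

For part 4, $g'(1)=0$ implies $\|v\|\le C\|s-p\|$. The Hessian of $z\mapsto D_f(w\|\mathrm{softmax}\,z)$ is bounded on bounded sets. Apply Taylor's theorem and Lemma A.1.

For part 5, $|\psi_f(u_y)|\le C\|w-s\|$, the vector $v$ is Lipschitz in $p$, and $Z(w,s,s)=0$. ∎

**Lemma A.3 (Clipping never increases the loss).** *There is $B_0=B_0(f,K,\kappa)\ge\ln(2K/\kappa)$ such that, for all $B\ge B_0$, $w\in\Delta_\kappa$ and $z\in\mathbb R^K$,*
$$D_f(w\|\mathrm{softmax}(\mathrm{clip}\,z))\le D_f(w\|\mathrm{softmax}\,z).$$

*Proof.* Write $\psi=\psi_f$. By regularity, there is $D\ge1$ with $\psi(u/\kappa)\le D\psi(u)$ for all $u\ge2$. Put $\vartheta=\psi(K)/\psi(2K)<1$ and $\varepsilon=(1-\vartheta)/(K^2D)$. Choose $B_0$ so that $\kappa e^{B_0}\ge\max\{2K,1/\varepsilon\}$.

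We may assume $\max_yz_y=0$ and $\min_yz_y<-B$. Consider the logits $\max\{z_y,\nu\}$ as $\nu$ increases from $\min_yz_y$ to $-B$, and let $s$ be their softmax. The loss is continuous and piecewise smooth in $\nu$, with derivative
$$-\sum_{y:\,z_y<\nu}s_y\big(\psi(u_y)-\bar\psi\big),\qquad\text{where }\bar\psi=\sum_js_j\psi(u_j).$$
Every class in this sum has the minimal probability $\sigma\le e^{-B}$, so it has $\psi(u_y)\ge\Psi:=\psi(\kappa/\sigma)>0$. It suffices to show $\bar\psi\le\Psi$. There are three kinds of class.

- The most likely class has $s_j\ge1/K$, so $\psi(u_j)\le\psi(K)\le\vartheta\Psi$.
- A class with $s_j\ge\varepsilon$ has $\psi(u_j)\le\psi(1/\varepsilon)\le\Psi$.
- The remaining classes have total mass at most $K\varepsilon$, and $\psi(u_j)\le\psi(1/\sigma)\le D\Psi$.

Hence $\bar\psi\le\Psi\,\big(1-(1-\vartheta)/K+K\varepsilon D\big)=\Psi$. ∎

The next lemma is standard for real weights (E and Wang, 2018). We check it for our weight set.

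**Lemma A.4 (Analytic functions).** *Let $F$ be analytic near a compact interval $I$. For $0<\varepsilon\le\frac12$, some network of size $O_{F,I}(\ln^2(1/\varepsilon))$ with weights in $\{1,-1,\frac12\}$ is within $\varepsilon$ of $F$ on $I$.*

*Proof.* Adding, halving and doubling each cost $O(1)$. So multiplying by a constant with $O(\ell)$ binary digits costs $O(\ell)$. Yarotsky's sum, evaluated by Horner's rule, costs $O(m)$. Using $ab=(|a+b|^2-|a-b|^2)/4$ and rescaling by powers of two, we can multiply two numbers in $[-2^\ell,2^\ell]$ with error $2^{-\ell}$ at cost $O(\ell)$.

Take a polynomial of degree $m=\Theta(\ln(1/\varepsilon))$ within $\varepsilon/2$ of $F$. It is bounded on $I$, so its Chebyshev coefficients are bounded and its monomial coefficients are at most $e^{O(m)}$. Evaluate it by Horner's rule, with coefficients and products accurate to $2^{-\ell}$. All intermediate values are at most $e^{O(m)}$, and the total error is at most $2^{-\ell}e^{O(m)}$. Thus $\ell=O(m)$ suffices, and the size is $O(m^2)$. ∎

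**Lemma A.5 (Edits are cheap).** *Let $\hat G$ satisfy (1), let $G,H\in\mathcal F$, and let $\zeta=\lambda(|H|+\ln^2n)+\tau$. For every edit $\Phi$,*
$$\hat L_f(\hat G)+\lambda|\hat G|\le\hat L_f(\Phi(G,H))+\lambda|G|+C\zeta.\tag{3}$$

*Proof.* Place minimal networks for $G$ and $H$ side by side. Since $\max\{a,b\}=a+\mathrm{ReLU}(b-a)$, their clipped logits $a,a'\in[-B,0]^K$ can be computed exactly at extra cost $C$. Then
$$\ln s_y=a_y-\ln\sum_je^{a_j},\qquad\ln p_y=a'_y-\ln\sum_je^{a'_j}.$$
Logits for the two kinds of edit are
$$\ln s_y+t\,g'\big(e^{\ln s_y-\ln p_y}\big)\qquad\text{and}\qquad\ln\big(e^{\ln s_y}+e^{\ln p_y}\big).$$
Each is a fixed composition of linear maps and the analytic functions $\exp$, $\ln$ and $g'$. The arguments of these functions stay in fixed compact subsets of their domains.

Apply Lemma A.4 on slightly larger intervals with accuracy $c/n$, and round $t$ to $O(\ln n)$ binary digits. The exact functions are Lipschitz on those intervals, so the logits are computed with error $C/n$, at cost $C\ln^2n$. This changes the loss by at most $C/n$. By Lemma A.3, the final clipping does not increase the loss.

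We obtain $G'\in\mathcal F$ with $|G'|\le|G|+|H|+C\ln^2n$ and $\hat L_f(G')\le\hat L_f(\Phi(G,H))+C/n$. Insert $G'$ into (1) and use $1/n\le\lambda$. ∎

**Lemma A.6 (Uniform convergence).** *Fix $H\in\mathcal F$. For $G\in\mathcal F$, put $\rho(G)=\mathbb E\|G-H\|^2$ and $e(G)=|G|\Lambda/n=\delta^2\lambda|G|$. With probability at least $1-\beta$, for every $G\in\mathcal F$ and each of the three functions*
$$\xi_G=\|G-H\|^2,\qquad \xi_G=D_f(G^w\|H)-D_f(G^w\|G),\qquad \xi_G=Z(G^w,G,H),$$
*we have*
$$|\hat{\mathbb E}\xi_G-\mathbb E\xi_G|\le C\big(\sqrt{\rho(G)e(G)}+e(G)\big).\tag{4}$$
*In particular, $\hat\rho(G)=\hat{\mathbb E}\|G-H\|^2$ satisfies $\hat\rho(G)\le2\rho(G)+Ce(G)$ and $\rho(G)\le2\hat\rho(G)+Ce(G)$.*

*Proof.* Describe a network node by node. Use one symbol for each edge, giving its source and weight. Use one symbol to close each node and say whether it has a ReLU. A network of size $N\le n$ is then a word of length $N$ over at most $|\mathbb W|(d+n+2)$ symbols. So there are at most $e^{\Lambda N}$ such networks.

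By Lemma A.2, $|\xi_G|\le C\|G-H\|\le C$ in all three cases. Apply Bernstein's inequality with $t=2\Lambda|G|$. The total failure probability is at most $6\sum_{N\ge1}e^{-\Lambda N}\le12e^{-\Lambda}\le\beta$. If $|G|>n$, then $e(G)\ge1$ and (4) is trivial. The last claim follows from the AM–GM inequality. ∎

## B Main Proof

### B.1 Proof of Theorem 4.1

Work on the event of Lemma A.6. Write $N=|\hat G|$, $\rho=\rho(\hat G)$ and $\hat\rho=\hat\rho(\hat G)$. Taking $G=\hat G$ in (3) shows that every edit satisfies
$$\hat L_f(\Phi(\hat G,H))\ge\hat L_f(\hat G)-C\zeta.\tag{5}$$

**Step 1: a student close to $H$ is small.** Since $f_1'=\ln$, we have $\Phi^{f_1}_{-1}(s,p)=p$. Apply Lemma A.2(4) with generator $f_1$ at $t=1$ and at $t=-1$, and add the two bounds. The linear terms cancel, leaving
$$\hat L_f(H)+\hat L_f\big(\Phi_1^{f_1}(\hat G,H)\big)\le2\hat L_f(\hat G)+C\hat\rho.$$
By (5),
$$\hat L_f(H)-\hat L_f(\hat G)\le C(\hat\rho+\zeta).\tag{6}$$
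Comparing with $H$ in (1) gives $\lambda N\le\hat L_f(H)-\hat L_f(\hat G)+\zeta$. By Lemma A.6, $\hat\rho\le2\rho+C\delta^2\lambda N$. Together these give
$$\lambda N\le C(\rho+\zeta)+C\delta^2\lambda N.$$
No constant so far depends on $g$. Choose $\delta_0$ so that $C\delta_0^2\le\frac12$. Then
$$\lambda N\le C(\rho+\zeta),\qquad\hat\rho\le C(\rho+\zeta).\tag{7}$$
In particular $e(\hat G)\le C\delta^2(\rho+\zeta)$. So for all three choices of $\xi$, (4) becomes
$$|\hat{\mathbb E}\xi_{\hat G}-\mathbb E\xi_{\hat G}|\le C\delta(\rho+\zeta).\tag{8}$$

**Step 2: the directional derivative is small.** Let $Z_H=Z(G^w,\hat G,H)$. By Lemma A.2(4) and (5), for $|t|\le1$,
$$t\,\hat{\mathbb E}Z_H\le Ct^2\hat\rho+C\zeta.$$
Take $t=\pm\delta$, and then apply (7) and (8). This gives
$$|\mathbb EZ_H|\le C(\delta\rho+\zeta/\delta).$$

**Step 3: from $H$ to $G^\star$.** By Lemma A.1,
$$R_g(G^w)-R_g(\hat G)-M_{f,g}(\hat G)=\mathbb E\,Z(G^w,\hat G,G^\star).$$
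By parts 1 and 5 of Lemma A.2 and the Cauchy–Schwarz inequality, the right side differs from $\mathbb EZ_H$ by at most
$$C\,\mathbb E\big[\|G^w-\hat G\|\,\|H-G^\star\|\big]\le C\sqrt{L_f(\hat G)R_g(H)}.$$
Finally, $\rho\le C(R_g(\hat G)+R_g(H))$ by Lemma A.2(1). Combining these bounds with Step 2 proves the theorem. ∎

### B.2 Proof of Corollary 4.1

For CE, $\omega_f=0$, so $m_{f,g}=\sum_ys_yb_g(r_y,u_y)$. For $g=f_1$ we have $b_g(r,u)=f_1(u)$, so $m_{f,g}=\mathrm{KL}(w\|s)$. For general $g$, the integral formula gives $c(u-1)^2\le b_g(r,u)\le C(u-1)^2$ for all ratios that arise from $\mathcal K$. Hence $c\,\mathrm{KL}(w\|s)\le m_{f,g}\le C\,\mathrm{KL}(w\|s)$. Apply Theorem 4.1 with $H=G^\star$. ∎

### B.3 Proof of Theorem 4.2

Take $H=G^\star$, and keep the event and notation of Appendix B.1. By Lemma A.2(1), $c\rho\le R_g(\hat G)\le C\rho$. Let $a(G)=L_f(H)-L_f(G)$, and let $\hat a(G)$ be its empirical version.

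Apply (3) with the averaging edit, and then Lemma A.2(3). For every $G\in\mathcal F$,
$$\hat L_f(\hat G)+\lambda N\le\hat L_f(H)-\tfrac12\hat a(G)-c_0\hat\rho(G)+\lambda|G|+C\zeta.$$
Equivalently,
$$\hat a(G)+2c_0\hat\rho(G)\le2\hat a(\hat G)+2\lambda(|G|-N)+C\zeta.\tag{9}$$

**Upper bound.** Taking $G=\hat G$ in (9) gives $\hat a(\hat G)\ge2c_0\hat\rho-C\zeta$. By (8), after decreasing $\delta_0$ if necessary, $a(\hat G)\ge c_0\rho-C\zeta$. By (7), we can choose $c$ so that $c\lambda N\le\frac{c_0}2(\rho+\zeta)$. Then
$$A_f(c\lambda)\ge a(\hat G)-c\lambda N\ge\tfrac{c_0}2\rho-C\zeta.$$

**Lower bound.** By (6) and (7), $\hat a(\hat G)\le C(\rho+\zeta)$. For any $G\in\mathcal F$, Lemma A.6 and the AM–GM inequality give
$$a(G)\le\hat a(G)+c_0\rho(G)+Ce(G)\le\hat a(G)+2c_0\hat\rho(G)+C\delta^2\lambda|G|.$$
Decrease $\delta_0$ so that $C\delta_0^2\le1$. Then (9) gives $a(G)\le3\lambda|G|+C(\rho+\zeta)$. Taking the supremum over $G$ yields $A_f(3\lambda)\le C(\rho+\zeta)$. ∎

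### B.4 Proof of Theorem 4.3

(a) Apply Theorem 4.1 with $H=G^\star$, and use $M_{f,g}\ge0$ and $R_g(\hat G)\le C$. For $\delta=n^{-1/4}$ and $\tau=0$, we have $\zeta/\delta=(|G^\star|+\ln^2n)\Lambda\,n^{-1/4}\to0$.

(b) Choose $w,s,p$ with $m_{f,g}(w,s,p)<0$. By continuity, we may assume that $p$ is the softmax of a vector of dyadic rationals. Let the two inputs have probabilities $1-\varepsilon$ and $\varepsilon$, with teacher outputs $s$ and $w$ respectively. Set $G^\star\equiv p$ and $h^s\equiv0$. Every student is then a constant $q$, with loss
$$L_\varepsilon(q)=(1-\varepsilon)D_f(s\|q)+\varepsilon D_f(w\|q).$$

This function is strictly convex. At $\varepsilon=0$ it has the nondegenerate critical point $q=s$ on $\Delta$. By the implicit function theorem, for small $\varepsilon\ge0$ it has a minimizer $q^\varepsilon$ that is smooth in $\varepsilon$. The first-order condition says that
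$$(1-\varepsilon)\psi_f(s_y/q^\varepsilon_y)+\varepsilon\,\psi_f(w_y/q^\varepsilon_y)$$
does not depend on $y$. Differentiate at $\varepsilon=0$, using $\psi_f(1)=0$, $\psi_f'(1)=1$ and $\sum_y\dot q_y=0$. This gives
$$\dot q_y=s_y\Big(\psi_f(u_y)-\sum_js_j\psi_f(u_j)\Big),\qquad\text{so}\qquad\sum_yv_y\dot q_y=Z(w,s,p).$$

The gain of $q^\varepsilon$ is $(1-\varepsilon)D_g(s\|p)+\varepsilon D_g(w\|p)-D_g(q^\varepsilon\|p)$. It vanishes at $\varepsilon=0$. By Lemma A.1, its derivative there is $m_{f,g}(w,s,p)<0$. Fix $\varepsilon>0$ at which the gain is negative, and call this gain $-2c$.

Choose $\kappa$ so that $w,s,p,q^\varepsilon\in\Delta_\kappa$. Since $B\ge\ln(2K/\kappa)$, clipping has no effect near these points. Hence $p\in\mathcal F$, and $q^\varepsilon$ is a limit of constants in $\mathcal F$.

As $n\to\infty$, $\hat L_f\to L_\varepsilon$ uniformly on $\mathcal K$, almost surely. Compare $\hat G$ in (1) with each fixed constant in $\mathcal F$. Since $\lambda,\tau\to0$, we get $L_\varepsilon(\hat G)\to L_\varepsilon(q^\varepsilon)$. Strong convexity on $\mathcal K$ then gives $\hat G\to q^\varepsilon$. So the gain of $\hat G$ tends to $-2c$. ∎

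### B.5 Proof of Corollary 4.2

Part 1 holds because $\omega_{f_1}=0$ and $b_g\ge0$.

**A necessary condition.** Fix $r,u>0$ and positive distributions $s^0,p^0$ on $K-1$ classes. Put $a=\sum_ys^0_y\,g'(s_y^0/p_y^0)$, and consider
$$s=\big((1-\varepsilon)s^0,\ \varepsilon\big),\qquad p=\big((1-\varepsilon/r)p^0,\ \varepsilon/r\big),\qquad w=\big((1-\varepsilon u)s^0,\ \varepsilon u\big).$$
For the first $K-1$ classes, $u_y=1+O(\varepsilon)$, so they contribute $O(\varepsilon^2)$ to (2). Also $\bar v\to a$ as $\varepsilon\to0$. Dividing (2) by $\varepsilon$ shows that every safe pair satisfies
$$b_g(r,u)\ge\big(g'(r)-a\big)\,\omega_f(u).\tag{10}$$
The value $a=0$ is always available, by taking $s^0=p^0$.

**Part 3.** It suffices to show $\omega_f\equiv0$, since this forces $f''(u)=1/u$. Fix $u$.

- For $g=f_1$, $b_g$ does not depend on $r$, while $g'(r)=\ln r$ takes every real value. So (10) forces $\omega_f(u)=0$.
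- For JS, $rg''(rt)=2/(t(1+rt))$. Thus $b_g(r,u)$ is bounded in $r$ and tends to $0$ as $r\to\infty$. Also $g'(r)=2\ln\frac{2r}{1+r}$. Take $a=0$. Letting $r\to0$ gives $\omega_f(u)\ge0$, and letting $r\to\infty$ gives $\omega_f(u)\le0$.
- For Jeffreys, $g'(r)=\frac12(\ln r+1-1/r)$ and $rg''(rt)=\frac1{2t}+\frac1{2rt^2}$. Letting $r\to\infty$ gives $\omega_f(u)\le0$. When $K\ge3$, the value $a=\frac12\mathrm{KL}(s^0\|p^0)$ can be arbitrarily large, which gives $\omega_f(u)\ge0$.

**Part 2.** The case $\mu=1$ follows from parts 1 and 3, so let $g=f_\mu$ with $\mu\ne1$. Then
$$f_\mu=\frac{\psi_\mu-\psi_1}{\mu-1},\qquad b_g(r,u)=r^{\mu-1}f_\mu(u),\qquad g'(r)=\frac{r^{\mu-1}-1}{\mu-1}.$$
Put $P=(\psi_\mu-\psi_f)/(\mu-1)$, $Q=(\psi_f-\psi_1)/(\mu-1)$ and $S=\sum_ys_yr_y^{\mu-1}>0$. Substituting into (2) gives
$$m_{f,g}(w,s,p)=\sum_ys_y\big[r_y^{\mu-1}P(u_y)+S\,Q(u_y)\big].\tag{11}$$
The function $\psi_f$ lies between $\psi_1$ and $\psi_\mu$ exactly when $P\ge0$ and $Q\ge0$. In that case (11) is nonnegative.

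Conversely, (10) with $a=0$ reads $r^{\mu-1}P(u)+Q(u)\ge0$. Letting $r^{\mu-1}$ tend to $\infty$ and to $0$ gives $P\ge0$ and $Q\ge0$.

For $u\ne1$, we have $\partial_\alpha\psi_\alpha(u)=\int_1^ut^{\alpha-1}\ln t\,dt>0$. This gives the statement for $f=f_\alpha$.

Finally, for $f=g=f_\mu$, formula (11) becomes $m_{f,g}=S\,D_f(w\|s)$. When $\mu=0$ we have $S=\sum_yp_y=1$, so $M_{f_0,f_0}=L_{f_0}$, as stated in Section 4.1. ∎
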